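# On What Noise Cannot Generate: Finite Dependence, Factors of IID, and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

A random field on a graph is *finitely dependent* if its distant parts are exactly independent. It is a *factor of IID* if it can be produced from independent noise by a rule that treats all vertices alike. On amenable transitive graphs, every invariant finitely dependent process is a factor of IID. Whether this holds on all transitive graphs has been open. We show that it does not. As in any-process generation, local edits of a valid object can reach distributions that are hard to produce from scratch. One round of such edits gives an automorphism-invariant, 1-dependent binary process on the edges of the product of a regular tree and a line, and we prove that it is not a factor of IID. We then analyze a parallel self-correction procedure to obtain a stronger separation. On a product of three regular trees, the process is not even a weak limit of factors of IID. It satisfies a local constraint everywhere, while every factor of IID violates that constraint on a fixed positive fraction of the graph. On a single tree the general question remains open, but a remasking procedure answers it positively for Markov chains.

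## 1 Introduction

Most random objects that we know how to build begin as noise. Diffusion models, distributed algorithms and Markov chain samplers all turn independent random inputs into something structured. On an infinite symmetric graph, the general form of this recipe is the *factor of IID (FIID)*. Every vertex receives a random label, and all vertices apply the same rule to the labels around them. The rule may look arbitrarily far and revise its answer many times.

Among structured objects, *finitely dependent* processes seem closest to noise, since they have no correlation at all beyond a fixed distance. They can still be hard to produce. Some admit no rule of bounded radius (Burton et al., 1993), including the proper colorings of Holroyd and Liggett (2016). Unbounded radius, however, always suffices on the line (Smorodinsky, 1992) and on every amenable transitive graph (Spinka, 2020). Lyons (2017, Question 2.2) asked whether it suffices on regular trees, and Spinka left the question open for nonamenable transitive graphs in general:

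*Is every invariant finitely dependent process on a transitive graph a factor of IID?*

Work on diffusion language models offers a parallel. Yang et al. (2025) introduce *any-process generation*, in which a generator may edit what it has already written. They show that matched parentheses are easy to generate by edits that keep the string valid, although a comparable left-to-right generator fails under a standard complexity assumption. They also use remasking to let a generator correct itself. Both ideas have analogues on infinite graphs.

We find that **the answer is no, already for the product of the 3-regular tree and the line.** The constraint is that every square carries an odd number of marked edges. Starting from any valid marking, one round of independent local edits gives a 1-dependent process whose law has forgotten the starting point (Theorem 1). Yet no FIID produces a valid marking at all (Theorem 2).

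On this graph, noise can still come arbitrarily close. This leaves a second question:

*Can noise at least approximate every finitely dependent process?*

We answer it by studying what a generator gains from revising its output.

**A Constant Gap:** On a product of three trees, parallel local corrections turn any almost valid FIID into an exactly valid one. Since the latter does not exist, every FIID has an error rate bounded away from zero (Theorem 3).

**Exact Generation on Trees:** On a single tree, independently generated pieces can be joined by remasking the seam between them. This produces every invariant finitely dependent Markov chain from noise (Theorem 4). We do not settle Lyons's question for non-Markov processes on a tree.

Two proof methods are borrowed. Theorem 2 uses the deformation and spectral gap argument of Popa (2007; 2008). Theorem 3 uses the local minimality method from high-dimensional expansion. We give both arguments in full, and Appendix A describes their sources.

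## 2 Preliminary

**Graphs.** A *Cayley graph* of a group $\Gamma$ is a connected, locally finite graph with vertex set $\Gamma$ on which left multiplication acts by automorphisms. Parallel edges are allowed and loops are not. The identity vertex is $o$. The *spectral radius* $\rho(G)$ is the norm of the simple random walk operator on $\ell^2(\Gamma)$. The graph is nonamenable exactly when $\rho(G)<1$ (Kesten, 1959). For $d\ge3$, the regular tree $T_d$ is a bipartite Cayley graph with $\rho(T_d)=2\sqrt{d-1}/d<1$.

The Cartesian product $G=G_1\square\cdots\square G_m$ is a Cayley graph of $\Gamma=\Gamma_1\times\cdots\times\Gamma_m$. Each edge has a *direction* $i\in\{1,\dots,m\}$. Two edges at a vertex with different directions span a *square*, and three span a *cube*.

**Factors of IID.** Let $U=(U_v)_{v\in\Gamma}$ be IID labels in any standard probability space. A process on vertices or edges is an FIID if it has the law of a measurable $\Gamma$-equivariant function of $U$. Requiring equivariance under all graph automorphisms gives a smaller class, so our impossibility results also hold under that convention.

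**Finite Dependence.** A vertex process is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent. An edge process is *1-dependent* if its restrictions to any two edge sets with no common endpoint are independent.

**Signings.** A *signing* is a map $x:E(G)\to\mathbb F_2$. A square is *odd* if its four edge values sum to $1$, and *defective* otherwise. A signing is *valid* if all squares are odd. The *gradient* of $g:\Gamma\to\mathbb F_2$ is the signing $\nabla g$ that assigns $g_u+g_v$ to an edge between $u$ and $v$.

## 3 A Theory of Generation by Editing

We compare two starting points for a generator: a valid signing, and noise alone.

### 3.1 Power of a Valid Seed

Flipping all edges at one vertex changes either zero or two edges of every square, so it preserves validity. Fix a valid signing $x^0$, and let every vertex make this edit independently with probability $1/2$. The result is

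$$X=x^0+\nabla\xi,\qquad (\xi_v)\ \text{independent uniform bits}.\tag{1}$$

**Theorem 1 (One Round of Edits, Informal).** *On a product of regular trees and lines, $X$ is valid, 1-dependent and invariant under all automorphisms. Its law does not depend on $x^0$.* The formal version is Theorem 6.

The seed breaks the symmetry of the graph, and the edits restore it in law. Formula (1) does not make $X$ an FIID, because the rule needs access to $x^0$.

### 3.2 (In)Feasibility of Starting from Noise

**Theorem 2 (No Exact Generation, Informal).** *On the product of a nonamenable Cayley graph and an infinite Cayley graph, no FIID signing is valid.* The formal version is Theorem 7.

**Hence, for every $d\ge3$, the 1-dependent process $X$ on $T_d\square\mathbb Z$ is not a factor of IID.** Appendix C encodes $X$ as a finitely dependent vertex process over a finite alphabet, so the use of edges is only a convenience.

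The proof supposes that a generator exists, then remasks and redraws its noise a small fraction at a time. Each step changes the output slightly, and nonamenability lets us recover the vertex flips responsible for the change. After finitely many steps we have an equivariant edit between two independent outputs. This forces the existence of a valid signing fixed by every translation, which is impossible.

### 3.3 (Limited) Strength of an Exact Separation

On $T_d\square\mathbb Z$, a small error rate removes the obstruction. Give all edges in the $\mathbb Z$ direction the value $0$. Along the line of copies of each tree edge, alternate between $0$ and $1$, and restart from $0$ at independent random locations of density $p$. This is an FIID, and each square is defective with probability at most $p$.

Now add an independent $\nabla\xi$. On any product of a finite subtree and an interval that contains no defect, the result has the law of $X$ (Appendix C). Letting $p\to0$ shows that $X$ is a weak limit of FIIDs. To exclude approximation, we need a graph on which rare defects can be repaired.

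## 4 Self-Correcting Generation

Let $G=H\square H\square H$. We allow a more general edit than before: a vertex may flip any subset of its incident edges.

**Capability: Local Rewrite.** A vertex is *improvable* if some such edit strictly reduces the number of defective squares containing it. No other square is affected by the edit.

**Capability: Parallel Scheduling.** In each round, every vertex draws a fresh uniform number in $[0,1]$. It is *scheduled* if its number is the largest within distance $2$. No square contains two scheduled vertices.

**Composition.** In each round, every scheduled improvable vertex applies its first improving edit. Here "first" refers to a fixed ordering of the edits at $o$, translated to the other vertices. We call the infinite sequence of rounds *self-correction*. If the initial signing is an FIID, so is the signing after each round.

## 5 The Power of Self-Correction

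### 5.1 Hardness of Being Approximated

> ***Benefit 1:*** *Self-correction turns an obstruction to exact generation into an obstruction to approximate generation.*

Every cube has an even number of defective faces. We use this to show that defects which a vertex cannot repair force a comparable density of defects at its neighbors. When $\rho(H)$ is small, a sparse FIID cannot sustain this pattern. Self-correction then removes every defect, contradicting Theorem 2.

**Theorem 3 (No Approximate Generation, Informal).** *For every $d\ge3$ there is $\varepsilon>0$ such that every FIID signing of $T_d\square T_d\square T_d$ leaves at least an $\varepsilon$ fraction of the squares defective.* The formal version is Theorem 10.

**The 1-dependent process $X$ therefore lies outside the weak closure of the factors of IID.** In particular, a randomized local algorithm cannot push its error rate below $\varepsilon$, however large its radius.

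### 5.2 Exact Generation on a Single Tree

> ***Benefit 2:*** *Remasking joins independently generated pieces of a tree without error.*

Finite dependence says that two adjacent pieces already have the correct joint law away from their seam. The Markov property lets us erase the seam and refill it using nearby information only.

**Theorem 4 (Markov Chains on Trees, Informal).** *Every invariant finitely dependent Markov chain on a regular tree is a factor of IID.* The formal version is Theorem 13.

**Remark.** Without the Markov property, refilling one seam may require the values at infinitely many others. Our argument does not cover that case.

## 6 Conclusion

Finite dependence does not imply that a process can be generated from noise, even approximately. The counterexample takes one round of local edits from a valid state, and the whole difficulty lies in reaching such a state symmetrically. It remains to determine which nonamenable graphs admit counterexamples, and in particular whether regular trees do.

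## Appendix A: Related Work

Finitely dependent colorings were constructed on $\mathbb Z$ and $\mathbb Z^d$ by Holroyd and Liggett (2016), with full lattice symmetry by Holroyd (2023), and on all graphs of bounded degree by Timár (2024). Chandgotia and Thorat (2026) study more general constraints on $\mathbb Z^d$. These colorings separate finite dependence from factors of *bounded* radius. The closest result to ours is the positive theorem of Spinka (2020) for amenable graphs. To our knowledge, no invariant finitely dependent process on a transitive graph was previously shown not to be an FIID.

The odd-square condition is that of Kasteleyn (1961). The random gradient $\nabla\xi$ goes back to Ornstein and Weiss (1987). Popa (2006) and Austin (2016) use such gradients to obtain factors of Bernoulli shifts that are not *isomorphic* to Bernoulli shifts. Our process is a translate of $\nabla\xi$, and it is not a factor at all.

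Theorem 7 says that a certain class in the second cohomology of $\Gamma$ remains nontrivial over the Bernoulli shift. Statements of this kind follow from Popa's cocycle superrigidity theorem, and we claim no new rigidity method. Appendix D specializes his argument (Popa, 2007; 2008; see also Furman, 2007) to bits.

Self-correction is a relative of flip decoding (Sipser and Spielman, 1996). Its analysis follows the local minimality method of Kaufman et al. (2016) and Evra and Kaufman (2016), developed for cubical complexes by Dinur et al. (2024). The averaging step in Lemma 12 is a cone argument in the style of Linial and Meshulam (2006). Gohla and Thom (2024) apply high-dimensional expansion to central extensions and measure-preserving actions in their study of soficity.

Our contribution is to show that these obstructions apply to a finitely dependent process, and to give an elementary quantitative separation on products of trees. From Yang et al. (2025) we take the language of generation by edits and the idea of remasking used in Theorem 4. None of their theorems is needed in the proofs.

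## Appendix B: Key Tool: Expansion of Noise

Let $G=G_1\square\cdots\square G_m$. The group acts on labels by $(\gamma U)_v=U_{\gamma^{-1}v}$, and on functions of the labels by $(\pi_\gamma f)(U)=f(\gamma^{-1}U)$. An equivariant vertex field $F$ thus satisfies $F_v=\pi_vF_o$.

Let $S_i\subset\Gamma_i$ be the multiset of neighbors of $o$ in direction $i$, and put

$$P_i=\frac1{|S_i|}\sum_{s\in S_i}\pi_s .$$

All norms below are $L^2$ norms. The next lemma is standard (Kechris and Tsankov, 2008; Lyons and Nazarov, 2011).

**Lemma 5.**

1. *A function in $L^2$ that is invariant under an infinite subgroup of $\Gamma$ is almost surely constant.*
2. *On functions of mean zero, $\|P_i\|\le\rho(G_i)$.*

*Proof.* Choose an orthonormal basis, containing the constant $1$, for functions of one label. Finite products of basis functions at distinct vertices form an orthonormal basis for functions of $U$. The group permutes this basis. Every nonconstant basis element depends on a finite nonempty set of vertices, so its stabilizer is finite.

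Under an infinite subgroup, all nonconstant basis elements therefore have infinite orbits. The coefficients of an invariant function are constant on orbits and square summable. This proves (1).

Under $\Gamma_i$, the mean-zero space is a direct sum of spaces $\ell^2(\Gamma_i/K)$ with $K$ finite. Each embeds in the regular representation $\ell^2(\Gamma_i)$, where the average over $S_i$ has norm $\rho(G_i)$. This proves (2). ∎

We use two consequences. For $f,f'\in L^2$,

$$\mathbb E[f\,P_if']\le \mathbb Ef\;\mathbb Ef'+\rho(G_i)\,\|f\|\,\|f'\|.\tag{2}$$

For $f$ with values in $\{0,1\}$ and mean $p$,

$$\frac1{|S_i|}\sum_{s\in S_i}\Pr[f\ne\pi_sf]=2p-2\,\mathbb E[f\,P_if]\ge 2\bigl(1-\rho(G_i)\bigr)\,p(1-p).\tag{3}$$

The label space is arbitrary, so these facts also apply to functions of several independent IID fields.

## Appendix C: Proof of Theorem 1

**Theorem 6 (One Round of Edits, Formal).** *Let $G$ be a product of bipartite Cayley graphs. There is a valid signing $x^0$ for which the process (1) is valid, 1-dependent and $\Gamma$-invariant. If all factors are trees, its law is the same for every valid $x^0$ and is invariant under $\mathrm{Aut}(G)$.*

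*Proof.* Let $\sigma_i(v)\in\mathbb F_2$ be the side of the bipartition of $G_i$ containing the $i$th coordinate of $v$. For an edge $e$ in direction $i$ with endpoint $v$, set

$$x^0(e)=\sum_{j<i}\sigma_j(v).$$

This does not depend on the choice of endpoint. In a square with directions $i<j$, the two edges in direction $i$ have equal values, and the two in direction $j$ have different values. So $x^0$ is valid.

A gradient sums to zero around every square, so $X$ is valid. Edge sets with no common endpoint use disjoint sets of bits $\xi_v$, so $X$ is 1-dependent.

For any fixed $g$, the field $\xi+g$ has the law of $\xi$. Hence adding a gradient to $x^0$ does not change the law of $X$. A translation changes each $\sigma_j$ by a constant, and so changes $x^0$ by a constant in each direction. The indicator of direction $i$ is $\nabla\sigma_i$. The change is therefore a gradient, which proves $\Gamma$-invariance.

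Now suppose that the factors are trees. Any closed walk can be reduced to a point by exchanging consecutive steps across squares and deleting backtracks. The sum of two valid signings is even on every square, so it vanishes on every closed walk and is a gradient. Thus all valid seeds give the same law. This argument also applies to products of subtrees, as used in Section 3.3. Finally, the squares are exactly the 4-cycles, so every automorphism maps valid signings to valid signings. ∎

**A Vertex-Valued Version.** Timár (2024, Theorem 1) proves that every graph of maximum degree $\Delta$ has a 4-dependent proper coloring with at most $4^{\Delta(\Delta+1)/2}$ colors that is an automorphism-equivariant factor of IID. Let $G$ be a product of trees, and apply this to the graph joining vertices at distance $1$ or $2$ in $G$. Take the resulting coloring $c$ independent of $X$, and set

$$Y_v=\bigl(c_v,\ \{c_w: w\sim v,\ X(vw)=1\}\bigr).$$

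Then $Y$ has a finite alphabet, is $\mathrm{Aut}(G)$-invariant, and is 10-dependent. Moreover, $X(vw)=1$ exactly when each endpoint lists the color of the other. This decoding rule is local, equivariant and defined on all configurations. If $Y$ were an FIID, or a weak limit of FIIDs, the same would hold for $X$.

## Appendix D: Proof of Theorem 2

**Theorem 7 (No Exact Generation, Formal).** *Let $G_1$ be a nonamenable Cayley graph and $G_2$ an infinite Cayley graph. No FIID signing of $G_1\square G_2$ is almost surely valid.*

For a walk $w$, write $x(w)$ for the sum of $x$ over its steps.

**Lemma 8.** *If $x=x(U)$ is an almost surely valid FIID signing, then $x(w)$ is almost surely constant for every closed walk $w$.*

*Proof.* By translation we may assume that $w$ starts at $o$.

First let $w$ use only direction 1. Moving it across one edge of $G_2$ sweeps out $|w|$ odd squares, so its sum changes by $|w|$ modulo 2. Hence $x(hw)=x(w)$ whenever $h\in\Gamma_2$ is reachable from $o$ by a walk of even length. These $h$ form a subgroup of index at most 2, which is infinite. Lemma 5(1) shows that $x(w)$ is constant. The same argument applies in direction 2, since $\Gamma_1$ is infinite.

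In general, exchange consecutive steps until all steps in direction 1 come first. Each exchange crosses one square and adds $1$ to the sum. The result is a closed walk in direction 1 followed by a closed walk in direction 2. ∎

Put $\eta=(1-\rho(G_1))/100$. The next lemma recovers an equivariant edit from a small change.

**Lemma 9.** *Let $y$ be an equivariant function of IID labels, with values in signings. Suppose that $y$ sums to zero on every closed walk, and that $\Pr[y(e)=1]\le\eta$ for every edge $e$. Then $y=\nabla g$ for an equivariant bit field $g$ of the same labels.*

*Proof.* Let $\varphi(u,v)$ be the sum of $y$ along any walk from $u$ to $v$.

**Step 1 (Long walks in direction 2).** Fix $h\in\Gamma_2$. Let $f=\varphi(o,h)$ and $p_h=\Pr[f=1]$. For $s\in S_1$ we have $sh=hs$, and so

$$f+\pi_sf=\varphi(o,h)+\varphi(s,sh)=\varphi(o,s)+\varphi(h,hs).$$

The right side is the sum of $y$ on two edges, so it equals $1$ with probability at most $2\eta$. By (3), $p_h(1-p_h)\le1/100$. Thus $p_h\le1/50$ or $p_h\ge49/50$.

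We have $p_o=0$, and $p_h$ changes by at most $\eta$ along an edge of $G_2$. Since $G_2$ is connected, $p_h\le1/50$ for every $h\in\Gamma_2$.

**Step 2 (Constructing $g$).** Let $\psi_h=(-1)^{\varphi(o,h)}$, and define linear isometries of $L^2$ by $V_hf=\psi_h\,\pi_hf$. For $h,k\in\Gamma_2$, the identity $\varphi(o,h)+\varphi(h,hk)=\varphi(o,hk)$ gives

$$V_hV_k=V_{hk},\qquad V_h\psi_k=\psi_{hk}.$$

The closed convex hull of $\{\psi_h:h\in\Gamma_2\}$ is therefore preserved by every $V_h$. Its unique element $f^*$ of least norm is fixed by every $V_h$. It also satisfies $|f^*|\le1$ and, by Step 1, $\mathbb Ef^*\ge24/25$.

Since $|f^*|$ is $\Gamma_2$-invariant, it equals a constant $\alpha\in(0,1]$. Write $f^*=\alpha(-1)^{g_o}$ and $g_v=\pi_vg_o$. The bound on the mean gives $\Pr[g_o=1]\le1/50$. The equation $V_hf^*=f^*$ reads

$$g_o+g_h=\varphi(o,h).$$

By equivariance, $y'=y+\nabla g$ vanishes on all edges in direction 2.

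**Step 3 (Edges in direction 1).** The signing $y'$ is even on every square and zero in direction 2. For an edge $e$ in direction 1, it follows that $y'(he)=y'(e)$ for all $h\in\Gamma_2$. By Lemma 5(1), $y'(e)$ is constant. It equals $1$ with probability at most $\eta+2/50<1$, so it is zero. ∎

*Proof of Theorem 7.* Suppose that $x(U)$ is almost surely valid.

**Remasking the Noise.** Let $U'$ be an independent copy of $U$, and let $R$ be an independent IID field of uniform numbers in $(0,1)$. For $t\in[0,1]$, set

$$U^t_v=\begin{cases}U'_v&\text{if }R_v\le t,\\ U_v&\text{otherwise.}\end{cases}$$

Each $U^t$ has the law of $U$. The pair $(U^t,U^{t+\tau})$ has the law of $(U,U^\tau)$.

Every measurable bit $f(U)$ can be approximated in probability by a function of finitely many labels. Hence $\Pr[f(U)\ne f(U^\tau)]\to0$ as $\tau\to0$. There are finitely many orbits of edges, so for some integer $N$ all the signings

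$$y_j=x(U^{j/N})+x(U^{(j+1)/N}),\qquad 0\le j<N,$$

satisfy $\Pr[y_j(e)=1]\le\eta$ for every $e$. By Lemma 8, they sum to zero on closed walks. Apply Lemma 9 to each one, with labels $(U,U',R)$, and add the results. We obtain an equivariant bit field $g$ with

$$x(U)+x(U')=\nabla g(U,U',R).\tag{4}$$

**Separating the Two Copies.** Take a third copy $U''$ of the noise and copies $R',R''$ of $R$, all independent. By (4), the field

$$g(U,U',R)+g(U,U'',R')+g(U',U'',R'')$$

has gradient zero. It takes the same value at every vertex, and that value is $\Gamma$-invariant. By Lemma 5(1), it is a deterministic constant.

By Fubini's theorem, we can fix $(U'',R',R'')$ so that this identity at $o$ holds for almost every $(U,U',R)$. This gives measurable bits $k,k'$ with

$$g_o(U,U',R)=k(U)+k'(U')\quad\text{almost surely.}$$

Define $k_v=\pi_vk$ and $k'_v=\pi_vk'$. Translating the last identity gives $g_v=k_v(U)+k'_v(U')$ for all $v$. Then (4) becomes

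$$x(U)+\nabla k(U)=x(U')+\nabla k'(U').$$

**The Contradiction.** The two sides are independent and almost surely equal, so they equal a deterministic signing $x^*$. The left side shows that $x^*$ is valid and $\Gamma$-invariant. But opposite edges of a square at $o$ are translates of each other. They have equal values under $x^*$, so that square is defective. ∎

## Appendix E: Proof of Theorem 3

Let $H$ be a Cayley graph of degree $d$, and let $G=H\square H\square H$. For a signing $x$, let $D_v(x)$ count the defective squares among the $3d^2$ squares containing $v$.

**Theorem 10 (No Approximate Generation, Formal).**

1. *If $\rho(H)\le1/25$, every FIID signing $x$ of $G$ satisfies $\mathbb ED_o(x)\ge1/14$.*
2. *Let $H$ be bipartite and nonamenable, and let $L$ be odd with $\rho(H)^L\le1/25$. In every FIID signing of $G$, some square at $o$ is defective with probability at least $1/(42L^2d^{2L})$. Consequently, the process of Theorem 6 is not a weak limit of FIIDs.*

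Part (1) applies directly to $H=T_d$ when $d\ge2500$. Part (2) covers every $d\ge3$.

**Lemma 11.** *Started from an FIID signing $x$, self-correction converges almost surely on every edge. The limit $x^\infty$ is an FIID, has no improvable vertex, and satisfies $\mathbb ED_o(x^\infty)\le\mathbb ED_o(x)$.*

*Proof.* Let $x^n$ be the signing after $n$ rounds. If $v$ edits in round $n+1$, let $M(v,w)$ be the net decrease in the number of defective squares containing both $v$ and $w$. Otherwise let $M(v,w)=0$.

Translation invariance gives $\mathbb EM(v,o)=\mathbb EM(o,v^{-1})$. Only finitely many of these terms are nonzero, so

$$\mathbb E\sum_vM(v,o)=\mathbb E\sum_wM(o,w).$$

Each square that changes contains exactly one editing vertex. The sum on the left is therefore $D_o(x^n)-D_o(x^{n+1})$. Each square has four vertices, so the sum on the right is at least $4$ when $o$ edits, and is zero otherwise. Hence

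$$\mathbb ED_o(x^n)-\mathbb ED_o(x^{n+1})\ge4\Pr[o\text{ edits in round }n+1].$$

Summing over $n$ shows that each vertex edits finitely often, almost surely. So the limit exists. It is an equivariant measurable function of the original labels and the scheduling numbers. The bound on its defects follows by bounded convergence.

A vertex that is improvable in the limit is improvable in all sufficiently late rounds. Every vertex is almost surely scheduled infinitely often, so such a vertex would edit infinitely often. Hence there is none. ∎

**Lemma 12.** *Suppose that $\rho(H)\le1/25$. Let $x$ be an FIID signing with no improvable vertex and with $\Pr[D_o(x)>0]\le1/14$. Then $x$ is almost surely valid.*

*Proof.* For $k\in\{1,2,3\}$, let $\beta_k(v)$ be the fraction of defective squares among the $d^2$ squares at $v$ that avoid direction $k$. Put $\beta=\beta_1+\beta_2+\beta_3$, so that $\beta(v)=D_v(x)/d^2$.

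Let $a,b,c$ range over the edges at $o$ in directions $1,2,3$, respectively. Write $z(a,b)\in\mathbb F_2$ for the indicator that the square spanned by $a,b$ is defective, and similarly for the other pairs. Define

$$\tau(a,b,c)=z(a,b)+z(a,c)+z(b,c)\in\mathbb F_2,$$

and let $\theta$ be the fraction of triples with $\tau=1$.

**Step 1 (Unrepairable defects give odd triples).** We claim that $\beta(o)\le7\theta$.

An edit at $o$ is a bit $\chi(e)$ for each incident edge. It replaces $z(a,b)$ by $z'(a,b)=z(a,b)+\chi(a)+\chi(b)$, acts similarly on the other pairs, and leaves $\tau$ unchanged. Choose $a_0,b_0,c_0$ independently and uniformly, and consider the edit

$$\chi(a)=z(a,b_0)+z(a_0,b_0),\qquad \chi(b)=z(a_0,b),\qquad \chi(c)=z(a_0,c).$$

Substitution gives

$$\begin{aligned}
z'(b,c)&=\tau(a_0,b,c),\\
z'(a,c)&=\tau(a,b_0,c)+\tau(a_0,b_0,c),\\
z'(a,b)&=\tau(a,b,c_0)+z'(a,c_0)+z'(b,c_0).
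\end{aligned}$$

These are sums of one, two and four values of $\tau$. When $a,b,c$ are also chosen independently and uniformly, each value is taken at a uniform triple. The edit therefore leaves $\beta(o)$ at most $(1+2+4)\theta$ on average. No edit reduces $\beta(o)$, which proves the claim.

**Step 2 (Odd triples give defects at neighbors).** A cube has six faces, and each of its edges lies in two of them. So it has an even number of odd faces, and hence an even number of defective faces.

If $\tau(a,b,c)=1$, the cube spanned by $a,b,c$ must therefore have a defective face that does not contain $o$. There are three faces not containing $o$. The one avoiding direction $k$ lies at the neighbor of $o$ in direction $k$. Averaging over triples and using Step 1 gives

$$\beta(o)\le7\theta\le7\sum_{k=1}^3\frac1d\sum_{s\in S_k}\beta_k(s).\tag{5}$$

**Step 3 (Expansion).** Regard $\beta=\beta(o)$ and $\beta_k=\beta_k(o)$ as functions of the labels. Then (5) reads $\beta\le7\sum_kP_k\beta_k$. Multiply by $\beta$, take expectations, and apply (2):

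$$\|\beta\|^2\le7(\mathbb E\beta)^2+\frac7{25}\,\|\beta\|\sum_k\|\beta_k\|.$$

By Cauchy–Schwarz, $(\mathbb E\beta)^2\le\Pr[\beta>0]\,\|\beta\|^2\le\|\beta\|^2/14$. Since the $\beta_k$ are nonnegative, $\sum_k\|\beta_k\|^2\le\|\beta\|^2$, and so $\sum_k\|\beta_k\|\le\sqrt3\,\|\beta\|$. Thus

$$\|\beta\|^2\le\Bigl(\frac12+\frac{7\sqrt3}{25}\Bigr)\|\beta\|^2\le0.99\,\|\beta\|^2.$$

Hence $\beta=0$ almost surely, and by invariance no square is defective. ∎

*Proof of Theorem 10.* For (1), suppose that $\mathbb ED_o(x)<1/14$. By Lemma 11 and Markov's inequality, $x^\infty$ satisfies the hypotheses of Lemma 12. It is therefore a valid FIID signing. This contradicts Theorem 7 with $G_1=H$ and $G_2=H\square H$.

For (2), let $H'$ have the same vertices as $H$, and one edge for each walk of length $L$ in $H$, taken up to reversal. It has no loops, because $H$ is bipartite and $L$ is odd. It is connected, because traversing one edge back and forth $L$ times joins its endpoints. So $H'$ is a Cayley graph of degree $d^L$, and its spectral radius is $\rho(H)^L\le1/25$.

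Given an FIID signing $x$ of $G$, define an FIID signing $x'$ of $H'\square H'\square H'$ by summing $x$ along each walk. The sum of $x'$ around a square equals the total of the sums of $x$ around $L^2$ squares of $G$, counted with multiplicity. Since $L^2$ is odd, the large square is odd whenever all the small ones are.

Let $p$ be the largest probability that a square at $o$ is defective under $x$. Every square of $G$ is a translate of one at $o$. Part (1) and a union bound give

$$\frac1{14}\le\mathbb ED_o(x')\le3d^{2L}L^2p.$$

This is the claimed bound. The event that some square at $o$ is defective depends on finitely many edges, so its probability is at least $1/(42L^2d^{2L})$ under every weak limit of FIIDs. Under the law of $X$ it is zero. ∎

## Appendix F: Proof of Theorem 4

A process $Y$ on $T_d$ is a *Markov chain* if, for every vertex $v$, its restrictions to the components of $T_d-v$ are conditionally independent given $Y_v$.

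**Theorem 13 (Markov Chains on Trees, Formal).** *Every $\mathrm{Aut}(T_d)$-invariant, $r$-dependent Markov chain $Y$ with a finite alphabet is an $\mathrm{Aut}(T_d)$-equivariant factor of IID.*

*Proof.* For a spanning subforest $F$, let $\mu_F$ be the law under which the components of $F$ are independent and each component $K$ has the law of $Y|_K$. With no edges, $\mu_F$ is IID. With all edges, it is the law of $Y$.

**Step 1 (Adding one edge).** Let $e\notin F$ join components $K$ and $K'$. Let $W$ be the set of vertices within distance $r$ of an endpoint of $e$ in $F+e$. The sets $K\setminus W$ and $K'\setminus W$ are at distance greater than $r$ in the tree. By $r$-dependence, $\mu_F$ and $\mu_{F+e}$ have the same marginal outside $W$.

Take a sample from $\mu_F$, remask $W$, and refill it from its conditional law under $\mu_{F+e}$. The result has law $\mu_{F+e}$. By the Markov property, this conditional law depends only on the values at the neighbors of $W$ in $F+e$. So the operation reads the forest and the configuration only within distance $r+1$ of $e$.

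**Step 2 (Adding many edges).** Suppose that $e_1,e_2,\dots\notin F$ are pairwise at distance greater than $2r+4$. Their operations use disjoint regions. Performing them simultaneously is therefore the same as performing them in sequence.

After $n$ operations, the law is $\mu_{F+e_1+\cdots+e_n}$. On every finite set of vertices, both the configuration and this law eventually stop changing. The simultaneous operation thus produces $\mu_{F\cup\{e_1,e_2,\dots\}}$.

**Step 3 (Scheduling from noise).** Summing uniform vertex labels modulo 1 across each edge gives IID uniform edge labels, because the graph is a tree. In increasing order of these labels, give each edge the least color not already used within distance $2r+4$.

This conflict graph has bounded degree, and a given path of $n$ of its vertices has decreasing labels with probability $1/n!$. Almost surely, each color is therefore determined by finitely many earlier ones. The coloring is equivariant and uses boundedly many colors.

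Condition on the coloring, start from the forest with no edges, and apply Step 2 to each color class in turn. Use independent edge labels for the random choices, and independent vertex labels to order each finite set being refilled. Since $Y$ is invariant, every operation is equivariant. After the last class, the forest is $T_d$ and the configuration has the law of $Y$. ∎
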